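# Causal Power Control for Differentially Private Federated Learning via Reconfigurable Intelligent Surface: The Exact Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated learning, receiver noise provides differential privacy, and power control divides the privacy budget among the learning rounds. The optimal division found by Yang, Zhou, Wu and Shi for systems with a reconfigurable intelligent surface requires every future channel and gradient bound. We remove this requirement and determine the exact worst-case price of doing so. If the gradient bounds are known, an explicit policy that sees only the current round meets all privacy and power constraints. On every channel sequence, its objective is at most $1.0640\ldots$ times the non-causal optimum. If a weighted sum of the gradient bounds is known only within a factor $M$, the ratio is the root of an explicit equation and equals $1+\frac12\ln M$ when $\ln M\ge 2/3$. These ratios are best possible, even for randomized policies that know the channel distribution. We also treat channels that are revealed block by block within a round.

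## I. Introduction

Federated learning (FL) allows edge devices to train a common model while their data stay local [1]. In wireless networks, over-the-air computation lets all devices upload at once, because the channel itself adds their signals [2]. The quality of this sum is limited by the weakest link, which a reconfigurable intelligent surface (RIS) can strengthen [3].

The uploaded gradients still reveal information about the data. Liu and Simeone [4] showed that receiver noise can supply differential privacy (DP) [5], and found the optimal power allocation. Yang, Zhou, Wu and Shi [6] extended this to RIS-assisted systems whose updates occupy several fading blocks. Their main result [6, Theorem 3] gives the allocation that minimizes a bound on the optimality gap. It depends on all future channels and gradient bounds, and [6, Section IV-C] leaves causal design open.

Several causal substitutes exist. The budget can be split in advance [7], or the offline problem can be solved repeatedly with predicted channels [4], [8]. These methods come with no guarantee relative to the offline optimum. The strongest guarantee we know is that of AdaScale [9], which minimizes privacy leakage subject to a convergence constraint. It bounds the additive dynamic regret and the constraint violation, but it does not enforce a prescribed privacy budget.

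We compare causal policies directly with the non-causal optimum of [6], at every horizon and under a hard budget. The contributions are as follows.

- **Algorithm.** We give a policy that uses no information about future channels and attains an explicit ratio $\rho^*(M)$. Here $M$ measures the uncertainty in the gradient bounds.
- **Converse.** We prove that no causal policy attains a smaller ratio, whatever channel predictor it uses.
- **Blockwise operation.** When even the later blocks of the current round are unknown, a closed-form rule has ratio $9/8$ for known gradient bounds. A public rotation recovers $\rho^*(M)$ for long blocks with equal gradient bounds.

Our policy spends just enough to protect a target ratio against the worst continuation. This principle comes from one-way trading [10] and online inventory problems [11]. Competitive power allocation for throughput was studied in [12]. The new ingredients here are a certificate that accounts for the power caps and a potential that makes it tight.

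Section II describes the system, and Section III formulates the problem. Section IV states the main results. Section V evaluates them, and Section VI concludes.

*Notations:* $[n]=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean norm, and $Q$ is the standard normal tail function. Derivatives at kinks are right derivatives.

## II. System Model

We use the model of [6] and make explicit when each quantity becomes known.

### A. Distributed Learning

Each of $K$ devices holds $D$ samples. The local loss $F_k$ is the average of the sample losses on device $k$, and $F=\frac1K\sum_kF_k$ has minimum $F^*$. In round $t\in[T]$, the server broadcasts $\boldsymbol\theta_t\in\mathbb R^d$ and device $k$ computes $\boldsymbol g_{k,t}=\nabla F_k(\boldsymbol\theta_t)$. The server forms an estimate $\hat{\boldsymbol g}_t$ of $\nabla F(\boldsymbol\theta_t)$ and sets $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\hat{\boldsymbol g}_t/L$.

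### B. Channel Model

A round consists of $I$ blocks of length $\ell$, with $d=I\ell$. In block $i$, device $k$ has the composite channel
$$h_{k,t}(i)=\boldsymbol m_t^{\mathsf T}(i)\boldsymbol\Theta_t(i)\boldsymbol h^r_{k,t}(i)+h^d_{k,t}(i).$$
The RIS matrix $\boldsymbol\Theta_t(i)$ is diagonal with unit-modulus entries. The channel coefficients are arbitrary, but independent of the data and the noise. We assume that in each block some choice of phases makes all $K$ composite channels nonzero.

### C. Differential Privacy

Two datasets are neighbors if they differ in one sample. The system is $(\epsilon,\delta)$-DP if the laws $P,P'$ of the server's observations under any two neighbors satisfy $P(A)\le \exp(\epsilon)P'(A)+\delta$ for all events $A$.

### D. Over-the-Air Aggregation

Device $k$ transmits $\sqrt{\eta_t(i)}\,(D\boldsymbol g_{k,t}(i)+\boldsymbol n_{k,t}(i))/h_{k,t}(i)$. Here $\eta_t(i)>0$ is the power scalar and $\boldsymbol n_{k,t}(i)\sim\mathcal{CN}(\boldsymbol0,\sigma^2_{k,t}(i)\boldsymbol I_\ell)$ is artificial noise. The receiver adds $\mathcal{CN}(\boldsymbol0,N_0\boldsymbol I_\ell)$ noise. The server obtains $\hat{\boldsymbol g}_t(i)$ by dividing the real part of the received signal by $KD\sqrt{\eta_t(i)}$. The expected transmit energy per block may not exceed $P_0$.

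### E. Assumptions

**Assumption 1.** $F$ is $\mu$-strongly convex and $L$-smooth, with $q=1-\mu/L\in(0,1)$.

**Assumption 2.** At the start of round $t$, the server knows positive numbers $\gamma_t$ and $\zeta_{k,t}(i)$. Every possible sample gradient at $\boldsymbol\theta_t$ has norm at most $\gamma_t$, and $\|\boldsymbol g_{k,t}(i)\|\le\zeta_{k,t}(i)$. These numbers depend on the data only through earlier received signals.

**Assumption 3.** The server knows $\Gamma>0$ and $M\ge1$ such that
$$\Gamma\le\sum_{t=1}^T\gamma_tq^{(T-t)/2}\le M\Gamma .$$

If the $\gamma_t$ are known in advance, as in [6], then $M=1$. If they are only known to lie in $[\gamma_{\min},\gamma_{\max}]$, one can take $M=\gamma_{\max}/\gamma_{\min}$.

## III. Performance Analysis and System Optimization

Theorems 1 and 2 of [6] concern fixed power scalars. We first check that they survive adaptive choices. Our policies add no artificial noise, so in the next two theorems $\sigma_{k,t}(i)=0$ and each $\eta_t(i)$ is chosen before its block is sent.

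### A. Convergence Analysis

Define the noise term
$$J=\frac{\ell}{4L(KD)^2}\sum_{t=1}^Tq^{T-t}\sum_{i=1}^I\Big(\sum_{k=1}^K\sigma_{k,t}^2(i)+\frac{N_0}{\eta_t(i)}\Big).$$

**Theorem 1.** Under Assumption 1,
$$\mathbb E F(\boldsymbol\theta_{T+1})-F^*\le q^T[F(\boldsymbol\theta_1)-F^*]+\mathbb EJ.$$

*Proof:* See Appendix A.

### B. Privacy Analysis

Let $x_\delta>0$ solve $\sqrt\pi\,x\exp(x^2)=1/\delta$. The privacy budget of [4], [6] is
$$R=\mathcal R_{dp}(\epsilon,\delta)=\Big(\sqrt{\epsilon+x_\delta^2}-x_\delta\Big)^2.$$
For two neighbors, let $\boldsymbol\Delta_t$ be the difference between their values of $D\sum_k\boldsymbol g_{k,t}$ at $\boldsymbol\theta_t$. Thus $\|\boldsymbol\Delta_t\|\le2\gamma_t$. Put
$$V=\sum_{t,i}\eta_t(i)\|\boldsymbol\Delta_t(i)\|^2/N_0.$$

**Theorem 2.** If $\Pr(V>R)\le\delta'$ for every ordered pair of neighbors, the system is $(\epsilon,\delta+\delta')$-DP. In particular, it is $(\epsilon,\delta)$-DP if $\sum_t4\gamma_t^2\max_i\eta_t(i)/N_0\le R$ on every sample path.

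*Proof:* See Appendix A.

### C. System Optimization

Problem $\mathscr P$ of [6] minimizes $J$ over the power scalars, artificial noise, phases and auxiliary variables $\xi_t>0$, subject to
$$\sum_{t=1}^T\frac{4\gamma_t^2}{\xi_t}\max_i\eta_t(i)\le R,\qquad \xi_t\le\eta_t(i)\sum_k\sigma^2_{k,t}(i)+N_0,\tag{1}$$
$$\eta_t(i)\big[D^2\zeta^2_{k,t}(i)+\ell\sigma^2_{k,t}(i)\big]\le P_0|h_{k,t}(i)|^2,\tag{2}$$
for all $k,t,i$. An *instance* is a sequence of channels and gradient bounds satisfying Assumption 3. Let $J^*$ be the optimum of $\mathscr P$ when the whole instance is known in advance. For adaptive gradient bounds, $J^*$ refers to the realized sequence.

A policy is *admissible* if it always satisfies (1) and (2). It is *round-causal* if it uses no information about later rounds. It is *block-causal* if it also ignores the channels of later blocks in the current round. The two notions coincide when $I=1$, which is the setting of [4].

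## IV. An Optimal Causal Allocation Framework

### A. Design of Phase Shifts and Artificial Noise

Define
$$w_t=\frac{\gamma_tq^{(T-t)/2}}{\Gamma},\qquad s_t=\sum_{j\le t}w_j,\qquad \bar\eta_t=\frac{N_0Rq^{(T-t)/2}}{4\gamma_t\Gamma},\qquad J_0=\frac{d\Gamma^2}{L(KD)^2R}.$$
Assumption 3 says that $1\le s_T\le M$. We call $y_t(i)=\eta_t(i)/\bar\eta_t$ the *level* of a block. The largest level allowed by (2) is the *cap*
$$c_t(i)=\frac{P_0}{D^2\bar\eta_t}\max_{\boldsymbol\Theta_t(i)}\min_k\frac{|h_{k,t}(i)|^2}{\zeta^2_{k,t}(i)}.\tag{3}$$
Using the *threshold* $u$ in round $t$ means setting $y_t(i)=\min\{u,c_t(i)\}$. Its cost per unit weight is
$$f_t(u)=\frac1I\sum_{i=1}^I\max\Big\{\frac1u,\frac1{c_t(i)}\Big\}.$$

**Lemma 1.** Neither causal nor non-causal policies lose anything by taking $\sigma_{k,t}(i)=0$, $\xi_t=N_0$ and phases attaining (3). Thresholds $u_t$ give $J=J_0\sum_tw_tf_t(u_t)$, and they are admissible if $\sum_tw_tu_t\le1$. Moreover, $J^*=J_0\,\mathrm{OPT}$, where
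$$\mathrm{OPT}=\min\Big\{\sum_tw_tf_t(u_t):\ u_t>0,\ \sum_tw_tu_t\le1\Big\}.\tag{4}$$

*Proof:* See Appendix B.

For fixed phases, the solution of (4) is the allocation of [6, Theorem 3]. The phases in (3) depend only on the current block, so only the thresholds require knowledge of the future.

### B. Design of the Power Scalar

For a target ratio $\rho>1$, write
$$a=\sqrt\rho,\qquad b=\sqrt{\rho-1},\qquad\text{so that}\quad(a-b)(a+b)=1.$$
Let
$$\mathcal I_t(u)=\Big[\tfrac1I\#\{i:c_t(i)>u\},\ \tfrac1I\#\{i:c_t(i)\ge u\}\Big].$$
Apart from ties, this interval is a single number, namely the fraction of blocks limited by privacy rather than power. The next lemma certifies a ratio without computing the offline optimum.

**Lemma 2.** Let $u_t>0$ and $p_t\in\mathcal I_t(u_t)$. If
$$\sum_t\frac{w_tp_t}{u_t}\le\Big(\sum_tw_t\sqrt{b^2+p_t}\Big)^2,\tag{5}$$
then $\sum_tw_tf_t(u_t)\le\rho\,\mathrm{OPT}$.

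*Proof:* See Appendix B.

To maintain (5) online, put $z_c=\min\{a,2b\}$ and $\kappa=z_c^2/(z_c-b)$, and define the potential
$$\Phi(z)=\begin{cases}\kappa(z-b),&b\le z\le z_c,\\ z^2,&z\ge z_c.\end{cases}$$
It is continuous and strictly increasing. It also satisfies $\Phi(z)\le z^2$, because $z^2/(z-b)$ decreases on $(b,2b]$. Finally, let
$$\beta(\rho)=\begin{cases}\dfrac{(a+b)^2}{4}\Big(1+2\ln\dfrac a{2b}\Big),&1<\rho\le4/3,\\[2mm] 1/\rho,&\rho\ge4/3,\end{cases}$$
and let $\rho^*(M)$ be the unique solution of
$$\beta(\rho)+\frac{\ln M}{2\rho}=1.\tag{6}$$

> **Algorithm 1.** Set $\rho=\rho^*(M)$ and $Z_0=b$. In round $t$:
>
> 1. Choose the phases and compute the caps by (3).
> 2. For $p\in[0,1]$, define
> $$Z^+(p)=Z_{t-1}+w_t\Big(\sqrt{b^2+p}-b\,\mathbf 1\{s_t\le1\}\Big),\qquad U(p)=\frac{w_tp}{\Phi(Z^+(p))-\Phi(Z_{t-1})},$$
> with $U(0)$ defined by continuity.
> 3. Find $(u_t,p_t)$ with $u_t=U(p_t)$ and $p_t\in\mathcal I_t(u_t)$.
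> 4. Use the threshold $u_t$ and set $Z_t=Z^+(p_t)$.
>
> If $s_{t-1}<1<s_t$, run the computation on two virtual rounds with the same caps and weights $1-s_{t-1}$ and $s_t-1$. Transmit with the weighted average of their thresholds.

Step 3 is a one-dimensional root search.

**Theorem 3.** Under Assumptions 1–3, the following hold for all $M\ge1$ and $I\ge1$.

(a) *Achievability.* Algorithm 1 is admissible and round-causal, and $J\le\rho^*(M)J^*$ on every instance. Hence it is $(\epsilon,\delta)$-DP, and
$$\mathbb EF(\boldsymbol\theta_{T+1})-F^*\le q^T[F(\boldsymbol\theta_1)-F^*]+\rho^*(M)\,\mathbb EJ^*.$$

(b) *Converse.* For every $\rho<\rho^*(M)$, there are a horizon $T$ and a distribution on finitely many instances under which every admissible round-causal policy has $\mathbb EJ>\rho\,\mathbb EJ^*$. The policy may be randomized and may know the distribution. For $M=1$, such a distribution exists for every fixed sequence $\{\gamma_t\}$ with $\max_tw_t$ sufficiently small.

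Equation (6) gives
$$\rho^*(1)=1.0640\ldots,\qquad \rho^*(M)=1+\tfrac12\ln M\quad\text{when }\ln M\ge\tfrac23.$$

*Proof:* See Appendix C.

Thus causal operation adds less than $6.5\%$ to the noise term of [6, Theorem 3] when the gradient bounds are known. The converse already applies to constant $\gamma_t$ when $T$ and $L/\mu$ are large. Its instances have a good channel that becomes blocked at a random time.

*Remark 1* (Inexact phases): Problem (3) is nonconvex, and we do not claim to solve it efficiently. Against the non-causal allocation that uses the same phases, part (a) holds for any phases. If a solver attains a fraction $\vartheta$ of (3) in every block, then $J\le\rho^*(M)J^*/\vartheta$. Indeed, the optimal levels multiplied by $\vartheta$ remain feasible.

### C. Discussion of Block-Causal Operation

Constraint (1) charges a round for its largest level. A block-causal policy may therefore pay for a high level that the later blocks cannot use. We give two remedies.

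The first fixes the threshold without looking at the channels. With $\rho_0=1+\frac12\ln M$ and $C_0(s)=\rho_0\max\{s,s^2\}$, set
$$u_t=\frac{w_t}{C_0(s_t)-C_0(s_{t-1})}.\tag{7}$$
For $M=1$, this is simply $u_t=1$.

The second spreads each gradient over the blocks by a random rotation, a device familiar from distributed mean estimation [13]. Once the bounds of round $t$ are fixed, the server broadcasts a fresh Haar orthogonal matrix $\boldsymbol O_t$. The devices send $\boldsymbol O_t\boldsymbol g_{k,t}$ in place of $\boldsymbol g_{k,t}$, and the server undoes the rotation. Algorithm 1 then treats each block as a round of weight $w_t/I$. It runs with the budget
$$R'=\mathcal R_{dp}(\epsilon,\delta-\delta/\ell)/\chi,$$
where $\chi>1$ solves $\frac\ell2(\chi-1-\ln\chi)=\ln(\ell/\delta)$.

**Theorem 4.** Under Assumptions 1–3, both schemes are block-causal and have the following guarantees.

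(a) Rule (7) is admissible. It satisfies $J\le\frac98J^*$ if $M=1$, and $J\le\big(\rho_0+\frac1{3\rho_0}\big)J^*$ for every $M$.

(b) Suppose that $\ell\ge2$ and that $\zeta_{k,t}(i)$ does not depend on $i$. The rotated scheme is $(\epsilon,\delta)$-DP, meets the energy limit in expectation over the rotation, and satisfies
$$J\le(R/R')\,\rho^*(M)\,J^*.$$
For fixed $(\epsilon,\delta)$, we have $R/R'\to1$ as $\ell\to\infty$, uniformly in all other parameters.

*Proof:* See Appendix D.

The converse in Theorem 3 also covers block-causal policies. Its proof remains valid when a round is charged for its average level, as in the rotated scheme. Hence (a) is optimal up to an additive $O(1/\ln M)$ for large $M$, and (b) is asymptotically optimal under its accounting. We do not determine the exact block-causal ratio under (1) for $I\ge2$.

## V. Numerical Illustration

### A. Values of the Ratios

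The table evaluates Theorems 3 and 4(a).

| $M$ | 1 | 2 | 10 | 100 |
|---|---|---|---|---|
| Optimal round-causal ratio $\rho^*(M)$ | 1.064 | 1.347 | 2.151 | 3.303 |
| Guarantee of the block-causal rule (7) | 1.125 | 1.594 | 2.306 | 3.404 |

### B. Comparison with Earlier Causal Rules

Two natural rules have unbounded ratio even for $I=M=1$ and constant $\gamma_t$. One splits the budget equally. The other solves $\mathscr P$ again in each round, predicting that the current channel will persist, as discussed in [6, Section IV-C].

A round that receives the budget share $x_t=w_ty_t$ costs $w_t^2/x_t$. Fix $q$, take $T$ large, and let $n=\lceil\ln T/\ln(1/q)\rceil$. Suppose that full power uses the share $1/T$ in each of the first $T-n$ rounds, and that the last $n$ caps never bind.

Both rules use full power in the first $T-n$ rounds. They leave at most $n/T$ for the final round, so their cost is at least $w_T^2T/n\ge(1-\sqrt q)^2T/n$.

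An offline allocation can use the shares $\min\{w_t,1/T\}$ early and $w_t$ late. Therefore
$$\mathrm{OPT}\le1+T\sum_{t\le T-n}w_t^2\le1+Tq^n\le2.$$
Both rules lose a factor $\Omega(T/\ln T)$, whereas Algorithm 1 loses less than $1.065$.

## VI. Conclusions

We replaced the non-causal allocation of [6] by a policy that keeps the same privacy and power guarantees and attains the best possible round-causal ratio. The ratio is about $1.064$ for unknown channels and grows logarithmically with the uncertainty in the gradient bounds. As in [6], optimality refers to the bound $J$ on the learning error. Under constraint (1) with $I\ge2$ and $M=1$, the block-causal ratio lies between $1.0640$ and $9/8$, and its exact value remains open.

## Appendix A: Proofs of Theorems 1 and 2

*Theorem 1.* Let $\boldsymbol v_t=\hat{\boldsymbol g}_t-\nabla F(\boldsymbol\theta_t)$. Smoothness gives
$$F(\boldsymbol\theta_{t+1})\le F(\boldsymbol\theta_t)-\frac{\|\nabla F(\boldsymbol\theta_t)\|^2}{2L}+\frac{\|\boldsymbol v_t\|^2}{2L}.$$
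Strong convexity gives $\|\nabla F\|^2\ge2\mu(F-F^*)$. Each power scalar is chosen before the noise of its block, so
$$\mathbb E\|\boldsymbol v_t\|^2=\mathbb E\sum_i\frac{\ell N_0}{2(KD)^2\eta_t(i)}.$$
Iterating over $t$ proves the claim. ∎

*Theorem 2.* We use the padding argument from fully adaptive Gaussian composition [14], [15]. Condition on the channels and number the blocks by $j$. Let $m_j$ be the term of $V$ belonging to block $j$. It is determined before that block is sent.

Under the first dataset, the log-likelihood ratio of the observations is
$$\mathcal L=V+\sum_j\sqrt{2m_j}\,G_j,$$
where $G_j$ is standard normal given the past. Stop the sum just before the cumulative value of $m_j$ first exceeds $R$. Call the stopped sum $S$ and the stopped cumulative value $\tilde V\le R$.

With an independent standard normal $G_0$, put $S'=S+\sqrt{2(R-\tilde V)}\,G_0$. Successive conditioning gives $\mathbb E\exp(\lambda S'-\lambda^2R)=1$ for all real $\lambda$. Hence $S'\sim\mathcal N(0,2R)$. The added term is nonnegative with conditional probability at least $1/2$, and $\epsilon-R=2x_\delta\sqrt R$. Therefore
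$$\Pr(\mathcal L>\epsilon,\ V\le R)\le\Pr(S>\epsilon-R)\le2Q(\sqrt2x_\delta)\le\frac{\exp(-x_\delta^2)}{\sqrt\pi x_\delta}=\delta.$$
Thus $\Pr(\mathcal L>\epsilon)\le\delta+\delta'$, which implies $(\epsilon,\delta+\delta')$-DP. The last claim follows from $\|\boldsymbol\Delta_t\|\le2\gamma_t$. ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Lemma 1.* In each block, remove the artificial noise and replace $\eta$ by
$$\eta'=\frac{N_0\eta}{\eta\sum_k\sigma_k^2+N_0}\le\eta.$$
This leaves $J$ unchanged and preserves (2). Since $\eta'/N_0\le\eta/\xi_t$, constraint (1) holds with $\xi_t=N_0$. The phases appear only in (2), which is weakest for the choice (3). Both changes are causal.

Substituting $\eta_t(i)=\bar\eta_ty_t(i)$ gives
$$J=J_0\sum_t\frac{w_t}I\sum_i\frac1{y_t(i)},$$
subject to $\sum_tw_t\max_iy_t(i)\le1$ and $y_t(i)\le c_t(i)$. Given $u_t=\max_iy_t(i)$, the best levels are $\min\{u_t,c_t(i)\}$. ∎

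*Lemma 2.* Let $u_t^*$ solve (4). As a function of $1/u$, the cost $f_t$ is convex, and $p_t$ is a subgradient at $1/u_t$. Hence
$$f_t(u_t^*)\ge f_t(u_t)+p_t\Big(\frac1{u_t^*}-\frac1{u_t}\Big).$$
Also $f_t(u_t^*)\ge1/u_t^*$. Since $\rho=1+b^2$,
$$\rho f_t(u_t^*)-f_t(u_t)\ge\frac{b^2+p_t}{u_t^*}-\frac{p_t}{u_t}.$$
Multiply by $w_t$ and sum. Because $\sum_tw_tu_t^*\le1$, the Cauchy–Schwarz inequality gives
$$\sum_t\frac{w_t(b^2+p_t)}{u_t^*}\ge\Big(\sum_tw_t\sqrt{b^2+p_t}\Big)^2.$$
Now apply (5). ∎

## Appendix C: Proof of Theorem 3

### 1) Properties of equation (6)

Let $H(z)=\int_b^zdx/\Phi'(x)$. The condition $a\ge2b$ is equivalent to $\rho\le4/3$. Integrating in each case gives
$$(a+b)^2H(a)=\beta(\rho),\qquad H(aM)-H(a)=\tfrac12\ln M.\tag{8}$$

The function $\beta$ is continuous, tends to $\infty$ as $\rho\downarrow1$, and tends to $0$ as $\rho\to\infty$. It is also strictly decreasing. To see this for $\rho<4/3$, write $a=\cosh\phi$, $b=\sinh\phi$ and $r=a/b>2$. Then
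$$\frac{d\beta}{d\phi}=\frac{(a+b)^2}2\Big(1+2\ln\frac r2-r+\frac1r\Big)<0,$$
because $2\ln(r/2)\le r-2$. So (6) has a unique root.

The Cauchy–Schwarz inequality gives $H(a)\Phi(a)\ge(a-b)^2$. As $\Phi(a)=\rho$, this means $\beta(\rho)\ge1/\rho$. At the root of (6), it follows that
$$\ln M\le2(\rho-1)=2b^2.\tag{9}$$

### 2) Achievability

*Splitting.* We may assume that $s_n=1$ for some $n$. Splitting a round cannot increase $\mathrm{OPT}$. Averaging the two thresholds preserves $\sum_tw_tu_t$ and cannot increase the cost, since $f_t$ is convex in $u$.

*Step 3 has a solution.* The set $\{(u,p):u\ge0,\ p\in\mathcal I_t(u)\}$ is a connected staircase that starts at $(0,1)$ and ends in an unbounded ray with $p=0$. The continuous function $u-U(p)$ is negative at $(0,1)$ and positive far along the ray. It therefore has a zero on the staircase, and that zero has $u>0$.

*Cost.* By construction, $w_tp_t/u_t=\Phi(Z_t)-\Phi(Z_{t-1})$. Since $Z_0=b$ and $s_n=1$, we also have $Z_T=\sum_tw_t\sqrt{b^2+p_t}$. Thus
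$$\sum_t\frac{w_tp_t}{u_t}=\Phi(Z_T)\le Z_T^2,$$
and Lemma 2 gives $J\le\rho J^*$.

*Budget.* It remains to prove $\sum_tw_tu_t\le1$. Let $Z(s)$ interpolate the points $(s_t,Z_t)$ linearly. On $(s_{t-1},s_t)$, put $\nu(s)=\sqrt{b^2+p_t}\in[b,a]$. Then $Z'=\nu-b$ for $s<1$ and $Z'=\nu$ for $s>1$. Write $z=Z(1)\in[b,a]$.

For $t\le n$, the threshold $u_t$ equals $\nu+b$ divided by the average of $\Phi'(Z(s))$ over the round. Jensen's inequality gives
$$\sum_{t\le n}w_tu_t\le\int_0^1\frac{\nu+b}{\Phi'(Z)}\,ds.$$
We use the identity
$$\nu+b=(a+b)^2(\nu-b)+2b(a+b)(a-\nu).$$
For $s<1$ we have $Z(s)<a$, and $\Phi'\ge\kappa$ on $[b,a)$. Also $\int_0^1(a-\nu)\,ds=a-z$. Therefore
$$\sum_{t\le n}w_tu_t\le(a+b)^2H(z)+\frac{2b(a+b)(a-z)}\kappa.\tag{10}$$

For $t>n$, we have $p_t/\nu^2\le1/\rho$, and $Z_T\le z+a(M-1)$. Jensen's inequality now gives
$$\sum_{t>n}w_tu_t\le\frac1\rho\int_1^{s_T}\frac{Z'}{\Phi'(Z)}\,ds\le\frac{H(z+a(M-1))-H(z)}\rho.\tag{11}$$

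Let $\Lambda(z)$ be the sum of the right sides of (10) and (11). By (6) and (8), $\Lambda(a)=1$. It suffices to show that $\Lambda$ is nondecreasing on $[b,a]$.

If $z<z_c$, then $\Phi'(z)=\kappa$. Dropping a positive term,
$$\kappa\Lambda'(z)\ge(a+b)^2-2b(a+b)-\frac1\rho=1-\frac1\rho>0.$$

If $z_c<z<a$, then $z_c=2b$ and $\kappa=4b$, and
$$2z^2\Lambda'(z)=(a+b)\,z\,(a+b-z)-\frac{a(M-1)z}{\rho\,(z+a(M-1))}.$$
On $[b,a]$ we have $z(a+b-z)\ge ab$ and $z/(z+a(M-1))\le1/M$. Hence, by (9),
$$2z^2\Lambda'(z)\ge a\Big[b(a+b)-\Big(1-\frac1M\Big)\Big]\ge a\,(2b^2-\ln M)\ge0.$$
This proves admissibility. Theorems 1 and 2 complete part (a).

### 3) Converse

Fix $\rho\in(1,\rho^*(M))$ and define $a,b,\Phi$ with this $\rho$. Put
$$z(s)=as+b\max\{1-s,0\},\qquad C(s)=\Phi(z(s)),\qquad 0\le s\le M.$$
The function $C$ is increasing and convex. If $a\ge2b$, this holds because $\Phi$ and $z$ are both increasing and convex. Otherwise $C(s)=\rho\max\{s,s^2\}$.

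Let $\bar s=(z_c-b)/(a-b)\le1$. Then $C(0)=0$, $C$ is linear on $[0,\bar s]$, and $C=z^2$ on $[\bar s,M]$. By (8),
$$\int_0^M\frac{ds}{C'(s)}=\beta(\rho)+\frac{\ln M}{2\rho}>1.\tag{12}$$

*Instances.* Take a partition $0=s_0<\dots<s_T=M$ with $s_n=1$. Any positive weights and caps can be realized by choosing $\gamma_t$ and the direct channel gains, with no reflected path. All blocks of a round will have the same cap. Call a round *free* if its cap is the reciprocal of its weight, so that the cap excludes no threshold allowed by the budget.

Instance $T$ has weights $w_t=s_t-s_{t-1}$ and only free rounds. For $j<T$, instance $j$ agrees with instance $T$ through round $j$ and continues as follows.

- Rounds $j<t\le n$ keep their weights and have cap $b/z(s_j)$.
- Rounds $t>\max\{j,n\}$ are free and have a small weight $\alpha$.

For small $\alpha$, every instance satisfies Assumption 3. If $M=1$, then $n=T$ and all instances have the same weights.

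We bound $\mathrm{OPT}$ on instance $j$ as $\alpha\to0$. The rounds of weight $\alpha$ are negligible, since we may give them level $1$ and multiply the other levels by $1-T\alpha$.

If $s_j\ge1$, the constant level $1/s_j$ gives $\rho\,\mathrm{OPT}\le z(s_j)^2+o(1)$. If $s_j<1$, use the level $a/z(s_j)$ through round $j$ and the level $b/z(s_j)$ in rounds $j+1,\dots,n$. This spends the budget exactly and gives
$$\rho\,\mathrm{OPT}\le\rho\,z(s_j)\Big(\frac{s_j}a+\frac{1-s_j}b\Big)+o(1)=z(s_j)^2+\frac{(1-s_j)z(s_j)}b+o(1).$$
Every policy pays at least $(1-s_j)z(s_j)/b$ in the capped rounds.

Now fix a causal policy, reduced as in Lemma 1. On instance $T$, let $x_t=\mathbb E\big[\frac{w_t}I\sum_iy_t(i)\big]$, so that $\sum_tx_t\le1$. By Jensen's inequality, round $t$ has expected cost at least $w_t^2/x_t$. By causality, the same holds on instance $j$ for $t\le j$. Thus, on instance $j$,
$$\frac{\mathbb E[J-\rho J^*]}{J_0}\ge\sum_{t\le j}\frac{w_t^2}{x_t}-z(s_j)^2-o(1).\tag{13}$$

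*Distribution.* Let $g_t=w_t/(C(s_t)-C(s_{t-1}))$ and $g_{T+1}=0$. By convexity, $g_t$ is nonincreasing and at most $1/C'(0)$. Choose instance $j$ with probability $(g_j^2-g_{j+1}^2)/g_1^2$.

This probability is zero if $s_{j+1}\le\bar s$. So every instance of positive probability has $z(s_j)^2=C(s_j)$, except possibly one with $s_j<\bar s<s_{j+1}$. For that instance, the difference tends to zero with the mesh of the partition.

Average (13), sum by parts, and use $g_t^2w_t^2/x_t\ge2g_tw_t-x_t$. This gives
$$\frac{g_1^2\,\mathbb E[J-\rho J^*]}{J_0}\ge\sum_t\frac{g_t^2w_t^2}{x_t}-\sum_tg_tw_t-o(1)\ge\sum_tg_tw_t-1-o(1).$$
The error does not depend on the policy, and it vanishes when $\alpha$ and then the mesh tend to zero. Since $1/C'$ is bounded and monotone, $\sum_tg_tw_t$ tends to the integral in (12). The right side is therefore positive for every sufficiently fine partition and small $\alpha$. ∎

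## Appendix D: Proof of Theorem 4

*Part (a).* By Jensen's inequality,
$$\sum_tw_tu_t\le\int_0^M\frac{ds}{C_0'(s)}=1,$$
so rule (7) is admissible. Choose any $p_t\in\mathcal I_t(u_t)$, and let $\tau=\sum_tw_t(1-p_t)$ and $A=s_T$. Since $C_0'$ is nondecreasing and the square root is concave,
$$\sum_t\frac{w_tp_t}{u_t}\le C_0(A)-C_0(\tau),\qquad\sum_tw_t\sqrt{b^2+p_t}\ge aA-(a-b)\tau\ge0.$$

For $M=1$ and $\rho=9/8$, condition (5) follows from
$$\frac{(3-2\tau)^2}8-(1-\tau)=\frac{(2\tau-1)^2}8\ge0.$$

For general $M$, let $x$ be the positive root of $3x^2+(4\rho_0-2)x-1$. This polynomial equals $(1-1/\rho_0)^2/3\ge0$ at $1/(3\rho_0)$, so $x\le1/(3\rho_0)$. Take $\rho=\rho_0+x=(1+x)^2/(4x)$, for which $a-b=\sqrt x$. We have $C_0(A)-C_0(\tau)\le\rho_0(A^2-\tau^2)$, and the Cauchy–Schwarz inequality gives
$$\sqrt{\rho_0(A^2-\tau^2)}+\sqrt x\,\tau\le A\sqrt{\rho_0+x}=aA.$$
So (5) holds again, and Lemma 2 applies in both cases.

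*Part (b).* A rotated block has expected squared norm $\|\boldsymbol g_{k,t}\|^2/I\le\zeta_{k,t}^2(i)$, so the caps enforce the energy limit. The rotation preserves the norm of the estimation error, so Theorem 1 still holds.

Treating blocks as rounds only relaxes the offline problem. Reducing the budget from $R$ to $R'$ multiplies its optimum by at most $R/R'$. Theorem 3(a) therefore gives the stated bound on $J$. It also gives $\sum_{t,i}\pi_{t,i}\le1$, where $\pi_{t,i}=w_ty_t(i)/I$ and the levels are normalized with $R'$.

For privacy, condition on the channels. The $\pi_{t,i}$ are then determined before $\boldsymbol O_t$ is drawn, and
$$V/R'\le\sum_{t,i}I\pi_{t,i}\|\boldsymbol\omega_t(i)\|^2,$$
where $\boldsymbol\omega_t$ is uniform on the unit sphere given the past.

A standard Gaussian vector in $\mathbb R^d$ has a uniform direction, independent of its squared norm, which has mean $I\ell$. For $0<\lambda<\ell/2$, Jensen's inequality over that squared norm gives
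$$\mathbb E\Big[\exp\Big(\lambda\sum_iI\pi_{t,i}\|\boldsymbol\omega_t(i)\|^2\Big)\,\Big|\,\text{past}\Big]\le\prod_i\Big(1-\frac{2\lambda\pi_{t,i}}\ell\Big)^{-\ell/2}\le\Big(1-\frac{2\lambda}\ell\Big)^{-\frac\ell2\sum_i\pi_{t,i}}.$$
The last step uses the convexity of $v\mapsto-\ln(1-2\lambda v/\ell)$ on $[0,1]$.

Dividing each exponential by its bound and multiplying over $t$ yields a supermartingale. Hence $\mathbb E\exp(\lambda V/R')\le(1-2\lambda/\ell)^{-\ell/2}$. Markov's inequality with $\lambda=\frac\ell2(1-1/\chi)$ gives
$$\Pr(V>\chi R')\le\exp\Big(-\frac\ell2(\chi-1-\ln\chi)\Big)=\frac\delta\ell.$$
Theorem 2, applied with $\delta-\delta/\ell$ and $\delta'=\delta/\ell$, proves $(\epsilon,\delta)$-DP. Finally, $\chi\to1$ as $\ell\to\infty$, and $\mathcal R_{dp}$ is continuous in $\delta$, so $R/R'\to1$. ∎
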